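# Objective branching and super local upper bounds: a short proof of correctness and uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Objective branching splits a node of a multi-objective Branch-and-Bound tree by imposing upper bounds on the objectives. Forget, Gadegaard, Klamroth, Nielsen, and Przybylski (2020) compute these bounds by repeatedly merging the finitely many local upper bounds that are dominated by the lower bound set. Their main result states that the output is the unique largest set of bounds that covers the input, is free of redundancy, and is tight. We give a short, self-contained proof for any number of objectives and any lower bound set. A merge does not change which sets meet the three requirements, and once no merge is possible, the result follows by counting. We also show that a lemma used in the 2020 uniqueness proof is false. The new proof does not rely on it.

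**Keywords:** multi-objective combinatorial optimization; branch & bound; objective branching; local upper bounds

## 1 Introduction

An optimization problem with several conflicting objectives usually has many non-dominated outcomes. Branch-and-Bound (B&B) algorithms enumerate them by comparing a lower bound set with an upper bound set at each node (Ehrgott and Gandibleux, 2007; Sourd and Spanjaard, 2008). Even if the node cannot be fathomed, the comparison may rule out a part of the objective space. *Objective branching* exploits this by creating subproblems in which the objectives are bounded from above.

For two objectives, the technique was introduced by Stidsen, Andersen, and Dammann (2014) and refined by Gadegaard, Nielsen, and Ehrgott (2019) and by Parragh and Tricoire (2019). Forget et al. (2020) extend it to any number of objectives. They start from the local upper bounds of Klamroth, Lacour, and Vanderpooten (2015) and merge two bounds whenever their subproblems overlap. Their main result has two parts: the output has four prescribed properties (their Theorem 1), and no other set has them (their Theorem 3). The second part is derived from three lemmas. A revised version appeared as Forget et al. (2022). Its text was not available to us, so all numbering and comments below refer to the 2020 version.

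Similar merging processes have been studied in computational geometry. Barba, Beingessner, Bose, and Smid (2013) prove that the result of merging overlapping convex hulls or bounding boxes does not depend on the order of the merges. Dahlhaus, Har-Peled, and Hu (2019) show for convex hulls of polygons that the resulting cover also has maximum cardinality. Both papers record the history of a run in a forest and compare two forests by induction. We borrow from Barba et al. the observation that two overlapping pieces must lie in the same member of a disjoint cover.

In this paper, we turn that observation into an equivalence: the inputs before and after a merge admit exactly the same solutions. It is then enough to consider an input on which no merge is possible. The contributions are twofold:

1. We prove Theorems 1 and 3 of Forget et al. (2020) together, by one lemma and one count.
2. We give a tri-objective counterexample to their Lemma 2, on which their uniqueness proof depends.

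Section 2 fixes the notation, and Section 3 states and proves the theorem. The counterexample and a comparison with the earlier arguments are given in Section 4. Section 5 concludes.

## 2 Definitions and notations

Consider a minimization problem with $p$ objectives. For $y,y'\in\mathbb{R}^p$, we write $y\leqq y'$, and say that $y$ lies *below* $y'$, if $y_k\le y'_k$ for all $k$. If in addition $y\neq y'$, then $y$ *dominates* $y'$, written $y\leqslant y'$. The componentwise minimum and maximum of $y$ and $y'$ are denoted by $y\wedge y'$ and $y\vee y'$.

For a finite set $\mathcal{B}\subseteq\mathbb{R}^p$ and a point $t\in\mathbb{R}^p$, let
$$\mathcal{B}(t)=\{b\in\mathcal{B}\mid b\leqq t\}.$$
If $\mathcal{B}\neq\emptyset$, then $\max\mathcal{B}$ denotes its componentwise maximum, which need not belong to $\mathcal{B}$.

Fix a node of the B&B tree with lower bound set $\mathcal{L}$, and let $\mathcal{K}$ be the set of points of $\mathbb{R}^p$ that are dominated by some point of $\mathcal{L}$. A *dominance test* decides whether a given point belongs to $\mathcal{K}$. The only fact about $\mathcal{K}$ that we need is
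$$y\in\mathcal{K}\ \text{ and }\ y\leqq y'\quad\Longrightarrow\quad y'\in\mathcal{K}.\tag{1}$$

The part of the objective space that is not yet excluded by the upper bound set is described by the cones below finitely many points, called *local upper bounds* (Klamroth et al., 2015). Let $\mathcal{D}$ consist of the local upper bounds that belong to $\mathcal{K}$. We only use that $\mathcal{D}$ is a finite subset of $\mathcal{K}$.

## 3 Objective branching

Objective branching on a set $\mathcal{T}\subseteq\mathbb{R}^p$ creates, for each $t\in\mathcal{T}$, a subproblem in which the objective vector must lie below $t$. Forget et al. (2020) call $t\wedge t'$ the *intersection point* of $t$ and $t'$. They call the maximum of a nonempty subset of $\mathcal{D}$ a *super local upper bound*.

### 3.1 Required properties of the set of super local upper bounds

The following is Property 2 of Forget et al. (2020) in our notation.

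**Property 1.** *The requirements on a set $\mathcal{T}\subseteq\mathbb{R}^p$ are:*

*(a) Every $u\in\mathcal{D}$ belongs to $\mathcal{D}(t)$ for some $t\in\mathcal{T}$.*

*(b) For distinct $t,t'\in\mathcal{T}$, we have $t\wedge t'\notin\mathcal{K}$.*

*(c) For every $t\in\mathcal{T}$ and every nonzero $\epsilon\in\mathbb{R}^p$ with $\epsilon\geqq 0$, some point of $\mathcal{D}(t)$ is not in $\mathcal{D}(t-\epsilon)$.*

*(d) No set satisfying (a)–(c) has more points than $\mathcal{T}$.*

As printed, their item (d) points to three earlier requirements on the subproblems, which (a)–(c) are designed to implement. We read it as referring to (a)–(c), as they do in the proof of their Lemma 2. They also describe (d) by saying that no bound can be split. Section 3.3 shows that this version is equivalent.

Items (b) and (c) can be restated. The points below both $t$ and $t'$ are the points below $t\wedge t'$. By (1), item (b) therefore says that no point of $\mathcal{K}$ lies below two distinct points of $\mathcal{T}$.

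Item (c) says that $\mathcal{D}(t)\neq\emptyset$ and $t=\max\mathcal{D}(t)$ for each $t\in\mathcal{T}$. Indeed, in that case each component of $t$ is attained by a point of $\mathcal{D}(t)$, and this point is lost when the component is lowered. Otherwise, either $\mathcal{D}(t)$ has no point to lose, or the nonzero vector $\epsilon=t-\max\mathcal{D}(t)$ loses none. In particular, (c) forces every point of $\mathcal{T}$ to be a super local upper bound.

Thus, $\mathcal{T}$ satisfies (a)–(c) if and only if it is admissible for $\mathcal{D}$ in the following sense.

**Definition 1.** *A set $\mathcal{T}\subseteq\mathbb{R}^p$ is* admissible *for a finite set $\mathcal{B}\subseteq\mathcal{K}$ if*

*(i) every point of $\mathcal{B}$ lies below some point of $\mathcal{T}$,*

*(ii) no point of $\mathcal{K}$ lies below two distinct points of $\mathcal{T}$, and*

*(iii) $\mathcal{B}(t)\neq\emptyset$ and $t=\max\mathcal{B}(t)$ for every $t\in\mathcal{T}$.*

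### 3.2 The merging algorithm and its correctness

Algorithm 1 is Algorithm 3 of Forget et al. (2020). By (1), the set $\mathcal{S}$ remains a subset of $\mathcal{K}$ throughout.

**Algorithm 1** Merging local upper bounds

```
1: S ← D
2: while there are distinct s¹, s² ∈ S with s¹ ∧ s² ∈ K do
3:     S ← (S \ {s¹, s²}) ∪ {s¹ ∨ s²}
4: end while
5: return S
```

**Lemma 1.** *If an iteration of Algorithm 1 turns $\mathcal{S}$ into $\mathcal{S}'$, then $\mathcal{S}$ and $\mathcal{S}'$ have the same admissible sets.*

*Proof.* Let $s^1,s^2$ be the merged points, and let $\mathcal{T}$ be admissible for $\mathcal{S}$ or for $\mathcal{S}'$. In either case, (i) gives $t^1,t^2\in\mathcal{T}$ with $s^1\leqq t^1$ and $s^2\leqq t^2$. By (ii), the point $s^1\wedge s^2\in\mathcal{K}$ lies below at most one point of $\mathcal{T}$. Hence $t^1=t^2$, and the three points $s^1$, $s^2$, $s^1\vee s^2$ lie below $t^1$ and below no other point of $\mathcal{T}$.

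Consequently, (i) holds for both $\mathcal{S}$ and $\mathcal{S}'$. So does (iii): we have $\mathcal{S}'(t)=\mathcal{S}(t)$ for $t\in\mathcal{T}\setminus\{t^1\}$, and replacing $s^1,s^2$ by $s^1\vee s^2$ in $\mathcal{S}(t^1)$ does not change its maximum. Condition (ii) involves neither set. □

**Theorem 1.** *Let $\mathcal{K}\subseteq\mathbb{R}^p$ satisfy (1), and let $\mathcal{D}\subseteq\mathcal{K}$ be finite. However the pairs are chosen, Algorithm 1 stops after at most $|\mathcal{D}|^3$ dominance tests. Its output satisfies Property 1, and it is the only set that does.*

*Proof.* Each iteration decreases $|\mathcal{S}|$, and checking line 2 takes one test per pair of points. This gives termination and the bound.

Let $\mathcal{S}$ be the output. By Lemma 1, the sets satisfying (a)–(c) are exactly the sets admissible for $\mathcal{S}$. One of them is $\mathcal{S}$ itself: (ii) is the restated stopping condition, and (i) and (iii) hold because $s\in\mathcal{S}(s)$ for each $s\in\mathcal{S}$.

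Let $\mathcal{T}$ be any of them. The sets $\mathcal{S}(t)$, $t\in\mathcal{T}$, cover $\mathcal{S}$ by (i), are pairwise disjoint by (ii), and are nonempty by (iii). Hence $|\mathcal{T}|\le|\mathcal{S}|$. If equality holds, then each $\mathcal{S}(t)$ consists of a single point, which is $t$ by (iii), and so $\mathcal{T}=\mathcal{S}$. Thus $\mathcal{S}$ is the unique largest set satisfying (a)–(c). □

This proves Theorems 1 and 3 of Forget et al. (2020). The bound on the number of tests is their Theorem 2, obtained by their count.

### 3.3 An implication of Theorem 1

Let $\mathcal{T}$ satisfy (a)–(c). A point $t\in\mathcal{T}$ *can be split* if it can be replaced by two or more points below $t$ so that (a)–(c) still hold.

**Proposition 1.** *Under the assumptions of Theorem 1, the output $\mathcal{S}$ is the only set satisfying (a)–(c) in which no point can be split.*

*Proof.* By (ii) and $\mathcal{S}\subseteq\mathcal{K}$, no point of $\mathcal{S}$ lies below another. Splitting a point of $\mathcal{S}$ would therefore produce a larger set, which Theorem 1 excludes.

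Now let $\mathcal{T}\neq\mathcal{S}$ satisfy (a)–(c). Then $\mathcal{T}$ is admissible for $\mathcal{S}$ and $|\mathcal{T}|<|\mathcal{S}|$, so $|\mathcal{S}(t)|\geq 2$ for some $t\in\mathcal{T}$. Replace $t$ by the points of $\mathcal{S}(t)$. Conditions (i) and (iii) for $\mathcal{S}$ are preserved because $s\in\mathcal{S}(s)$. Condition (ii) holds for two new points because they belong to $\mathcal{S}$. It holds for a new point and an old one because the new point lies below $t$. The resulting set is admissible for $\mathcal{S}$, and hence for $\mathcal{D}$, so $t$ can be split. □

## 4 Comparing the proof with earlier arguments

### 4.1 The original proof: a closer look

Forget et al. (2020) verify (a)–(d) for the output one at a time. For (d), they argue that the algorithm only makes necessary merges, and Lemma 1 makes this idea precise.

Their uniqueness proof is separate and rests on their Lemma 2. That lemma concerns a point $s$ of a set satisfying (a)–(d), with $|\mathcal{D}(s)|\ge2$. It asserts that every $u\in\mathcal{D}(s)$ has a partner $u'\in\mathcal{D}(s)\setminus\{u\}$ with $u\wedge u'\in\mathcal{K}$. This can fail, because a merge can create a new overlap. The following example is in the spirit of their Figure 4.

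**Example 1.** Consider the problem
$$\min\{(6x_2+x_3,\ 6x_2+x_3,\ 6x_1+x_3)\mid 2x_1+2x_2+x_3\ge1,\ x\in\{0,1\}^3\}$$
at the node $x_3=0$, with upper bound set $\{(1,1,1)\}$. The lower bound set given by the linear relaxation is the segment from $(0,0,3)$ to $(3,3,0)$. With $8$ as the initial bound on each objective, the local upper bounds are
$$u^1=(1,8,8),\qquad u^2=(8,1,8),\qquad u^3=(8,8,1).$$
All three belong to $\mathcal{K}$, and so does $u^1\wedge u^2=(1,1,8)$. Algorithm 1 merges $u^1$ and $u^2$ into $s=(8,8,8)$. It then merges $s$ and $u^3$, since $s\wedge u^3=u^3\in\mathcal{K}$. By Theorem 1, the set $\{s\}$ satisfies (a)–(d), and $\mathcal{D}(s)=\{u^1,u^2,u^3\}$.

However, every $y\in\mathcal{K}$ satisfies $y_1+y_3\ge3$ and $y_2+y_3\ge3$. Hence neither $u^1\wedge u^3=(1,8,1)$ nor $u^2\wedge u^3=(8,1,1)$ belongs to $\mathcal{K}$, and $u^3$ has no partner. The conclusion is the same if the local upper bounds are shifted by $-(1,1,1)$, as Forget et al. do for integer data.

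### 4.2 Proofs based on merge forests

Barba et al. (2013, Lemma 1 and Theorem 2) build the merge forests of two runs. They show by induction on the height that each node of one forest is contained in a root of the other, and then exchange the roles of the runs. This argument carries over to Algorithm 1 and shows that all runs agree. To reach Theorem 1 from there, one must still establish (a) and (c) for the output, extend the comparison to sets that no run produces, and count. Dahlhaus et al. (2019, Theorem 3.9) obtain maximum cardinality in their setting through a second argument, based on separation by lines.

The proof in Section 3 needs no forest, no second run, and no record of which local upper bounds were merged into which point. The saving comes from the fact that Lemma 1 is an equivalence, with one proof for both directions. Read from the output back to the input, it gives (a)–(c). Read from the input to the output, it reduces maximality and uniqueness to a single count. Independence of the merge order is then a consequence.

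## 5 Conclusion

We have proved that the merging algorithm of Forget et al. (2020) returns the unique set satisfying Property 1, by showing that each merge preserves the admissible sets. The proof avoids the lemma refuted in Example 1. It uses only the finiteness of $\mathcal{D}\subseteq\mathcal{K}$ and implication (1). It therefore applies to nonconvex lower bound sets, to shifted local upper bounds, and to weak or strict dominance in the definition of $\mathcal{K}$.
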